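\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\ua}{\underline{a}}

\begin{document}

\title{Buyer-Optimal Information in Optimal Auctions without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study buyer-optimal information design for one good and $n$ buyers with
i.i.d.\ binary values of mean $p$. Signals are private and independent, and the
seller responds with Myerson's auction, breaking ties in the buyers' favor. Chen
and Yang (2023) solve this problem when all buyers must have the same signal
distribution. We drop that restriction. An optimum always exists. If $n=2$, or
$(n-1)p\le 1/7$, or $n$ exceeds a very large absolute constant, then every
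optimum consists of truncated Pareto distributions with one common low virtual
value, and the good is always sold. For $n=2$ we find the optimum explicitly.
For fixed $p$ and $n\to\infty$, every optimum uses $\log^* n+O(1)$ distinct
signal distributions, where $\log^*$ is the iterated logarithm, and its limiting
surplus strictly exceeds that of the symmetric optimum. For the remaining pairs
$(n,p)$ we obtain only a finite-dimensional reduction.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} information design; optimal
auction; buyer-optimal information; asymmetric signals; virtual value
distribution.}

\section{Introduction}

Suppose that a seller has one good and faces $n$ buyers who do not yet know what
it is worth to them. A designer chooses what each buyer privately learns about
his own value. The seller observes this choice and runs the optimal auction of
Myerson (1981). We ask which information structure maximizes the buyers' total
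surplus when the designer may treat ex ante identical buyers differently.

Roesler and Szentes (2017) answer the question for one buyer. Chen and Yang
(2023) consider $n$ buyers with values in $\{0,1\}$ and prior mean $p$. Their
Theorem~2 identifies the best \emph{symmetric} structure. It is a truncated
Pareto distribution, which has an atom at signal $0$ when $p$ is below a cutoff
$r_b$, so that the good sometimes goes unsold. They give examples in which
asymmetry does better, and leave open both the existence and the shape of an
unrestricted optimum. Bergemann, Heumann and Morris (2024) treat general priors,
and obtain a signal distribution that is generalized Pareto in the middle and
fully revealing at the ends. To our knowledge, neither paper determines the
optimum over asymmetric structures. Asymmetry is known to be optimal when the
designer works for the seller (Bergemann and Pesendorfer, 2007).

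We keep the model of Chen and Yang and remove the symmetry restriction. We prove
that their Pareto shape survives, with buyer-specific atoms but a common low
virtual value, in three cases: two buyers and any $p$; any $n$ and
$(n-1)p\le1/7$; and any $p$ and $n\ge n_0$, where $n_0$ is a very large absolute
constant. In these cases the good is always sold. For other $(n,p)$ we prove
existence and a finite-dimensional reduction, but we do not determine the shape.

Two of our conclusions differ markedly from the symmetric ones. With two buyers
and $p<r_b$, one buyer receives the Roesler--Szentes signal and the other a more
informative one. With fixed $p$ and many buyers, the optimum does not approach
no disclosure. It singles out a hierarchy of $\log^*n+O(1)$ informed buyers and
tells the others almost nothing. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\caption{Symmetric and unrestricted optima}\label{tab}
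\begin{tabular}{|l|l|l|}
\hline
Case & Symmetric optimum & Unrestricted optimum\\ \hline
$n=2$, $p\ge r_b$ & Roesler--Szentes signals & The same\\
$n=2$, $p<r_b$ & Both have an atom at $0$ & Exactly one has an atom at $0$\\
$(n-1)p\le\frac17$ or $n\ge n_0$ & Good may go unsold if $p<r_b$ & Pareto signals; good always sold\\
$p$ fixed, $n\to\infty$ & Signals tend to no disclosure & $\log^*n+O(1)$ informed buyers\\ \hline
\end{tabular}
\end{table}

We borrow three devices from Chen and Yang: bounding the buyers' surplus by
efficient surplus minus revenue, regularizing signal distributions, and using
virtual value distributions as controls. We work with the revenue curves of
Bulow and Roberts (1989). The new difficulty is that the allocation of the good
across quantiles, which symmetry pins down, is now unknown. We freeze it at an
optimum and show that every step of the virtual value distributions maximizes
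one function $\Lambda$ on $[0,1]^n$. A convexity argument in logarithmic
coordinates excludes two such steps unless competition is intense. An identity
for reduced forms, in the spirit of Border (1991), then bounds that intensity
whatever the allocation is.

Section~\ref{model} sets out the model and Section~\ref{results} states the
results. Section~\ref{outline} develops the solution, Section~\ref{disc}
discusses its limits, and Section~\ref{concl} concludes. The Appendix completes
the proofs.

\section{Model}\label{model}

The seller values the good at zero. There are $n\ge2$ buyers, whose values are
independent and equal to $1$ with probability $p\in(0,1)$ and to $0$ otherwise.

\subsection{Information structure}

Each buyer observes an independent signal, which we identify with his posterior
mean. An information structure is thus a profile $\G=(G_1,\dots,G_n)$ of
distributions on $[0,1]$, each with mean $p$. We write buyer $i$'s signal as
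$x_i(q_i)$, where $x_i$ is nonincreasing and left-continuous and the quantiles
$q_i$ are independent and uniform on $[0,1]$.

\subsection{Information design problem}

The ironed virtual value $\varphi_i(q)$ is the slope of the least concave
majorant of $q\,x_i(q)$. The seller's optimal revenue is
$\mathrm{Rev}(\G)=\E\max\{0,\varphi_1,\dots,\varphi_n\}$ (Myerson, 1981;
Monteiro and Svaiter, 2010, for general distributions). As in Section~5 of Chen
and Yang, the good goes to a buyer with the highest nonnegative virtual value.
Ties go to the highest signal and are otherwise split evenly. The buyers'
surplus $B(\G)$ is the expected signal of the winner, counted as zero if there
is none, minus $\mathrm{Rev}(\G)$. A maximizer of $B$ is \emph{buyer-optimal}.
Clearly
\[
B(\G)\le \bar B(\G):=\E\max_i x_i-\mathrm{Rev}(\G).
\]

\begin{lemma}\label{exist}
Both $B$ and $\bar B$ attain their maxima.
\end{lemma}

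\begin{proof}
The feasible set is weakly compact. For each $t<1$, the quantity
$\E(\varphi_i-t)^+=\max_{x\in[0,1]}(x-t)\Pr(x_i\ge x)$ is continuous in $G_i$
in the L\'evy metric. It is convex in $t$, with right derivative
$-\Pr(\varphi_i>t)$. Hence weak convergence of $G_i$ implies weak convergence of
the law of $\varphi_i$, and so a.e.\ convergence of both monotone functions
$x_i$ and $\varphi_i$. Thus $\mathrm{Rev}$ and $\bar B$ are continuous. The
winner's signal is a bounded upper semicontinuous function of
$(x_i,\varphi_i)_i$, so $B$ is upper semicontinuous by Fatou's lemma.
\end{proof}

\section{Main results}\label{results}

A \emph{Pareto profile} has a common parameter $k\in[0,1)$ and individual
parameters $0<a_i<m_i\le1$. With $\ell_i=k+(1-k)a_i/m_i$, it is given by
\[
G_i(x)=\begin{cases}
1-m_i, & x\in[0,\ell_i),\\
1-\dfrac{(1-k)a_i}{x-k}, & x\in[\ell_i,1),\\
1,& x=1,
\end{cases}
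\]
subject to the mean constraint
\begin{equation}\label{mean}
M(k,a_i,m_i):=km_i+(1-k)a_i\bigl(1+\log(m_i/a_i)\bigr)=p .
\end{equation}
Buyer $i$ has an atom $1-m_i$ at $0$ and an atom $a_i$ at $1$. His virtual value
is $k$ on $[\ell_i,1)$. Theorem~2 of Chen and Yang states that the best
symmetric structure is a symmetric Pareto profile, and that it has $k=0$ and
$m_i<1$ when $p<r_b$, where $r_b$ depends on $n$.

Put $h(s)=\prod_j(1-s_j)$, $H_i(s)=\prod_{j\ne i}(1-s_j)$ and
$g_i(y)=1-\min\{m_i,a_i/y\}$. In a Pareto profile a higher signal never has a
lower virtual value, and the substitution $y=(x-k)/(1-k)$ gives
\begin{equation}\label{Bpar}
B=\bar B=(1-k)\Bigl(h(a)-\int_0^1\prod_i g_i(y)\,dy\Bigr).
\end{equation}

\begin{theorem}\label{shape}
There is an absolute constant $n_0$ with the following property. Suppose that
(i) $n=2$, or (ii) $(n-1)p\le1/7$, or (iii) $n\ge n_0$. Then every buyer-optimal
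information structure is a Pareto profile in which $m_j=1$ for some $j$. In
particular, the good is always sold, and it goes to a buyer with the highest
signal. In cases (i) and (ii), $k=0$.
\end{theorem}

In these cases the designer only has to maximize \eqref{Bpar} over
$(k,a_1,\dots,a_n)$, since \eqref{mean} determines each $m_i$. For two buyers we
can do this explicitly. The \emph{Roesler--Szentes signal} has $k=0$, $m_i=1$
and $a_i=\ua$, where $\ua(1+\log(1/\ua))=p$. For $n=2$, the cutoff
$r_b\approx0.527$ is the prior mean at which $\log(1/\ua)=2(1-\ua)$.

\begin{theorem}\label{two}
Let $n=2$. The buyer-optimal information structure is unique up to relabeling
the buyers. If $p\ge r_b$, both receive the Roesler--Szentes signal. If $p<r_b$,
buyer 1 receives that signal, while buyer 2 has $k=0$, $a_2=p/(1+\log(1/z))$ and
$m_2=a_2/z<1$, where $z$ is the unique solution in $(\ua,1)$ of
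\begin{equation}\label{zeq}
\log(1/z)\bigl(1+\log(z/\ua)\bigr)-1=(1-2\ua)\,z/\ua .
\end{equation}
\end{theorem}

At $p=0.4$ this gives $1-m_2\approx0.30$, which agrees with the improvement that
Chen and Yang found by simulation.

We next let the market grow. Let $\log^*n$ be the number of times the logarithm
must be applied to $n$ to reach a number at most $1$. Call buyer $i$
\emph{informed} if $m_i<1$. Let $V_n$ and $V_n^{\rm sym}$ be the unrestricted
and the symmetric maximum of $B$, and put
\[
\gamma=\max_{c>0}\;c\int_c^\infty\frac{e^{-u}}{u}\,du\approx0.2815 .
\]

\begin{theorem}\label{large}
Fix $p$, let $n\to\infty$, and take any buyer-optimal structures, labeled so
that $a_1\ge\dots\ge a_n$.
\begin{enumerate}
\item[(i)] The number of informed buyers and the number of distinct signal
distributions are both $\log^*n+O(1)$, with constants depending only on $p$. For
each fixed $j$, $\liminf(1-m_j)>0$. The buyers who are not informed share one
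distribution, which converges to the point mass at $p$.
\item[(ii)] $V_n^{\rm sym}\to(1-p)\gamma$ and $V_n\to(1-p)\Gamma(p)$, where
$\gamma<\Gamma(p)\le1/e$. Moreover, $\Gamma(p)\to1/e$ as $p\to1$.
\end{enumerate}
\end{theorem}

Thus the limiting gain from asymmetry is positive at every prior, and it
approaches $1/(e\gamma)-1\approx31\%$ as $p\to1$. The hierarchy has a simple
explanation. Concentrating information on one buyer weakens competition and
raises rents. However, an informed buyer sometimes learns that his value is
zero. In that event it pays to have a second informed buyer, then a third, and
so on. Eventually each new buyer's atom at $1$ is exponentially small in a power
of the reciprocal of his predecessor's atom.

The last result requires none of the conditions of Theorem~\ref{shape}.

\begin{proposition}\label{general}
Let $n\ge2$ and $p\in(0,1)$. Some buyer-optimal structure needs no ironing at
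positive signals, and the virtual values of all buyers' positive signals lie in
one set of at most $n+3$ nonnegative numbers. If $p<r_b$, no symmetric structure
is buyer-optimal.
\end{proposition}

\section{Outline of the solution}\label{outline}

We first restrict the class of relevant structures. We then derive first-order
conditions for the relaxed objective $\bar B$, and show that they allow only one
step in the virtual value distributions above a common floor.

\subsection{Preliminary lemmas}

For $t\in[0,1)$, let $S_i(t)=\Pr(\varphi_i>t)$. The vector $S(t)$ is
nonincreasing and right-continuous in $t$, and
\begin{equation}\label{rep}
\mathrm{Rev}=1-\int_0^1h(S(t))\,dt,\qquad
\bar x_i(q):=\frac1q\int_0^q\varphi_i^+=\int_0^1\min\Bigl\{1,\frac{S_i(t)}q\Bigr\}dt\ \ge\ x_i(q).
\end{equation}
The \emph{normalization} $\G'$ of $\G$ has $x_i'=\bar x_i\mathbf 1_{q\le m_i}$,
where $m_i$ restores the mean $p$. Its virtual values are $\varphi_i^+$ on
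$(0,m_i)$ and negative afterwards, so $S_i'=\min\{S_i,m_i\}$. A structure is
\emph{normal} if it equals its normalization. Every normalization is normal. A
Pareto profile is normal, with $S=m$ on $[0,k)$ and $S=a$ on $[k,1)$.

\begin{lemma}\label{normal}
Each $G_i'$ is a mean-preserving spread of $G_i$. Moreover, $B(\G')\ge B(\G)$
and $\bar B(\G')\ge\bar B(\G)$.
\end{lemma}

\begin{proof}
The difference $x_i'-x_i$ integrates to zero, and is nonnegative before $m_i$
and nonpositive after it. Hence $\int Q\,(x_i'-x_i)\ge0$ for every nonincreasing
$Q$, which gives the first claim. Revenue weakly falls, which gives the claim
for $\bar B$.

Suppose that $i$ wins under $\G$. If $q_i\le m_i$, he still has a highest
virtual value under $\G'$, and it is unchanged. If $q_i>m_i$, then
$x_i'-\varphi_i\le0$. In both cases the new winner's signal minus virtual value,
taken as zero if nobody wins, is at least $x_i'-\varphi_i$. With $Q_i$ the old
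winning probabilities, $B(\G')\ge\sum_i\int Q_i(x_i'-\varphi_i)\ge B(\G)$.
\end{proof}

For a Pareto profile, write $z_i=a_i/m_i$, $\tau_i=\log(1/z_i)$ and
$\Pi_i=\prod_{j\ne i}g_j$. Fix $k<p$ and define $\ua$ by $M(k,\ua,1)=p$. By
\eqref{mean}, $m_i$ is a strictly decreasing function of $a_i\in[\ua,p]$, with
derivative $-(1-k)\tau_i/\ell_i$. Differentiating \eqref{Bpar} gives
\begin{equation}\label{Phi}
\frac1{1-k}\frac{dB}{da_i}=\Phi_i:=\int_{z_i}^1\Pi_i\frac{dy}y-H_i(a)
-\frac{(1-k)\tau_i}{\ell_i}\int_0^{z_i}\Pi_i\,dy .
\end{equation}

\begin{lemma}\label{sold}
A Pareto profile with $k=0$ and all $m_i<1$ is not buyer-optimal.
\end{lemma}

\begin{proof}
Suppose it is, and label the buyers so that $a_1\le a_2\le\cdots$. Then
$\Phi_1=0$. Let $a_1$ vary in $[\ua,a_2]$. Since $\Pi_1$ is constant on
$[0,z_2]$,
\[
\Phi_1=\int_{z_2}^1\bigl(\Pi_1(y)-\Pi_1(0)\bigr)\frac{dy}y-H_1(a)
\]
does not depend on $a_1$. All these profiles are therefore optimal, and
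$\Phi_2=0$ at each of them. Let $R=\prod_{j\ge3}g_j$, which is constant on
$[0,z_2]$. Since $\int_0^{z_2}g_1=z_2-p+a_1\tau_2$, the function $\Phi_2$ is
affine in $a_1$ with slope
\[
R(1)-\int_{z_2}^1R\,\frac{dy}{y^2}-\frac{R(0)\tau_2^2}{z_2}.
\]
But $\Phi_2=0$ implies
$(1-a_1)R(1)\le\int_{z_2}^1R\,(1-a_1/y)\,dy/y<(1-a_1)\int_{z_2}^1R\,dy/y^2$.
The slope is negative, a contradiction.
\end{proof}

\subsection{Change of variable}

Fix a normal maximizer $\G$ of $\bar B$, with value $\bar B^*$. Rank the buyers
by signal, with ties going to the smaller quantile. Let $Q_i(q)$ be the
probability that $i$ ranks first given $q_i=q$. This function is nonincreasing,
and $\sum_i\int Q_ix_i=\E\max_ix_i$. For multipliers $\lambda_i$, define
\begin{gather*}
C_i(s)=\int_s^1(Q_i-\lambda_i)^+\Bigl(1-\frac sq\Bigr)dq,\qquad
T_i(s)=-C_i'(s)=\int_s^1(Q_i-\lambda_i)^+\frac{dq}q,\\
\Lambda(s)=h(s)-\sum_iC_i(s_i),\qquad s\in[0,1]^n .
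\end{gather*}

\begin{lemma}\label{kkt}
The multipliers can be chosen so that:
\begin{enumerate}
\item[(a)] $Q_i\ge\lambda_i$ a.e.\ on $(0,m_i)$ and $Q_i\le\lambda_i$ a.e.\ on
$(m_i,1)$. In particular, $\lambda_i<0$ implies $m_i=1$.
\item[(b)] Every $S(t)$, and every limit of such vectors, maximizes $\Lambda$.
\item[(c)] Every maximizer $s$ of $\Lambda$ has $s_i>0$ and $T_i(s_i)=H_i(s)$
for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{pkkt}.
\end{proof}

The next lemma contains the main idea.

\begin{lemma}\label{step}
Let $a\le b$ be maximizers of $\Lambda$ with $h(a)>0$. If
$\sum_{j\ne i}b_j\le1$ for every $i$, then $a=b$.
\end{lemma}

\begin{proof}
Suppose $a\ne b$. Put $d_j=\log(b_j/a_j)$ and $s_j(\xi)=a_je^{\xi d_j}$ for
$\xi\in[0,1]$. If only one $d_i$ is positive, then $T_i(a_i)=T_i(b_i)>0$ by
Lemma~\ref{kkt}(c). This is impossible, because $T_i$ is strictly decreasing
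where it is positive. So at least two of the $d_j$ are positive.

Since $Q_i$ is nonincreasing, $T_i(s_i(\xi))$ is convex in $\xi$. For
$\xi\in(0,1)$, put $w_j=d_j/(1-s_j)$. By the Cauchy--Schwarz inequality,
\[
\frac1{H_i}\frac{d^2H_i(s(\xi))}{d\xi^2}
=\Bigl(\sum_{j\ne i}s_jw_j\Bigr)^2-\sum_{j\ne i}s_jw_j^2
\le\Bigl(\sum_{j\ne i}s_j-1\Bigr)\sum_{j\ne i}s_jw_j^2<0 .
\]
Thus $T_i-H_i$ is strictly convex along the path. It vanishes at both ends, so
it is negative in between. Hence $d\Lambda/d\xi=\sum_is_id_i(T_i-H_i)<0$, which
contradicts $\Lambda(a)=\Lambda(b)$.
\end{proof}

\begin{lemma}\label{finish}
Suppose that, for every normal maximizer of $\bar B$, the vectors $S(t)$ with
$h(S(t))>0$ coincide. Then every buyer-optimal structure maximizes $\bar B$ and
is a Pareto profile with $m_j=1$ for some $j$.
\end{lemma}

\begin{proof}
See Appendix~\ref{pfinish}.
\end{proof}

\subsection{The case with $n=2$}

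The condition $\sum_{j\neq i}b_j\le1$ is now automatic. If $S_j(t)=1$, then
$x_j\ge t$, so $h(S(t))>0$ for $t>p$. Lemma~\ref{step} therefore makes $S$
constant on $[0,1)$. With Lemma~\ref{finish}, this proves case (i) of
Theorem~\ref{shape}, including $k=0$.

\begin{proof}[Proof of Theorem~\ref{two}]
We may take $m_1=1$, so that $\Pi_2(y)=(1-\ua/y)^+$. As $a_2$ increases from
$\ua$ to $p$, $z=z_2$ increases from $\ua$ to $1$. Let
$A(z)=z^{-1}\int_0^z\Pi_2$. By \eqref{Phi},
\[
\Phi_2=\frac{\ua}z\Bigl(\log\frac1z\Bigl(1+\log\frac z{\ua}\Bigr)-1\Bigr)-(1-2\ua),
\qquad
\frac{d\Phi_2}{dz}=-\frac{\Pi_2(z)-A(z)}z-A'(z)\log\frac1z<0
\]
on $(\ua,1)$. At $z=1$ we have $\Phi_2=\ua-1<0$. At $z=\ua$ we have
$\Phi_2=\log(1/\ua)-2(1-\ua)$, which is positive exactly when $p<r_b$. So the
unique optimum is $z=\ua$ if $p\ge r_b$, and the root of \eqref{zeq} otherwise.
\end{proof}

\subsection{The case with $n\ge3$}

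We now have to verify the condition of Lemma~\ref{step}. Since
$\sum_jb_j\le\log(1/h(b))$, it suffices to show that $h(b)>1/e$. Write
$\mu_i=\max\{-\lambda_i,0\}$ and fix $\epsilon=10^{-3}$.

\begin{lemma}\label{intensity}
Let $b$ maximize $\Lambda$, with $h(b)>0$, and let
$I=\{i:\mu_i\log(1/b_i)>\epsilon H_i(b)\}$. If
$-\sum_{i\in I}\log(1-b_i)\le\epsilon$, then $h(b)>1/e$.
\end{lemma}

\begin{proof}
See Appendix~\ref{pintensity}.
\end{proof}

\begin{lemma}\label{small}
If $(n-1)p\le1/7$, then all $\mu_i$ are zero. There is an absolute constant
$n_0$ such that, if $n\ge n_0$, the condition on $I$ in Lemma~\ref{intensity}
holds at every maximizer $b$ with $h(b)>0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{psmall}.
\end{proof}

We record one more inequality. Let $\Lambda^*=\max\Lambda$. Averaging over $t$
in Lemma~\ref{kkt}(b), and using $(Q_i-\lambda_i)^+\le Q_i+\mu_i$ and
$x_i\le\bar x_i\le1$, gives
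\begin{equation}\label{Lstar}
\Lambda^*=\int_0^1h(S(t))\,dt-\sum_i\int_0^1(Q_i-\lambda_i)^+(1-\bar x_i)\,dq
\ \ge\ \bar B^*-(1-p)\sum_i\mu_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{shape}, cases (ii) and (iii)]
By Lemmas~\ref{intensity} and \ref{small}, every $S(t)$ with $h(S(t))>0$ has
$\sum_jS_j(t)<1$. These vectors are totally ordered, so they coincide by
Lemma~\ref{step}. Now apply Lemma~\ref{finish}. In case (ii), \eqref{Lstar}
gives $h(S(0))\ge\Lambda^*\ge\bar B^*>0$. Since $h(m)=0$, we must have $k=0$.
\end{proof}

Theorem~\ref{large} is proved in Appendix~\ref{plarge}, and
Proposition~\ref{general} in Appendix~\ref{pgeneral}.

\section{Discussion}\label{disc}

\subsection{The remaining cases}

Theorem~\ref{shape} does not cover $3\le n<n_0$ with $(n-1)p>1/7$. The constant
$n_0$ can be computed from the proof, but it is astronomically large. The only
missing step is the bound required by Lemma~\ref{step}. A negative multiplier
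belongs to a buyer whose mean the designer would like to lower, and we control
these multipliers only when they vanish or when there are many buyers. We know
of no counterexample in the remaining cases.

\subsection{The symmetric limit}

In discussing their Corollary~1, Chen and Yang describe the buyers' surplus as
vanishing when $n$ grows. Their limiting \emph{distribution} does leave no
surplus, but the surplus along the sequence converges to $(1-p)\gamma>0$. Each
buyer receives signal $1$ with probability of order $1/n$, and these rare events
matter in aggregate. We claim no priority for this symmetric limit, which
concerns the problem also studied by Bergemann, Heumann and Morris (2024). We
derive it as a benchmark for Theorem~\ref{large}.

\section{Conclusion}\label{concl}

With binary values, and under any one of the three conditions of
Theorem~\ref{shape}, the truncated Pareto shape of buyer-optimal information
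does not rely on symmetry. In those cases the unsold good is a product of the
symmetry restriction. So is the convergence to no disclosure at a fixed prior.
The remaining values of $(n,p)$, and asymmetric design under general priors, are
open.

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{kkt}}\label{pkkt}

Hold the $Q_i$ fixed. For $\pi\in[0,1]^n$, let $v(\pi)$ be the supremum of
$\int h\,d\nu+\sum_i\int Q_iy_i$ over probability measures $\nu$ on $[0,1]^n$
and measurable functions $y_i$ with
\[
0\le y_i(q)\le X_i(q):=\int\min\{1,s_i/q\}\,d\nu(s),\qquad \int_0^1y_i=\pi_i .
\]
This program is linear and feasible for every $\pi$, so $v$ is concave and
finite.

Let $(\nu,y)$ be feasible at $\mathbf p=(p,\dots,p)$. Truncate each $X_i$ to
$x_i'=X_i\mathbf 1_{q\le m_i'}$ with mean $p$. Then
$\E\max_ix_i'\ge\sum_i\int Q_ix_i'\ge\sum_i\int Q_iy_i$. The function $S_i'$ of
this structure is at most the decreasing rearrangement of $s_i$ under $\nu$. The
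integral of a product of nonnegative functions is largest when they are
similarly ordered, so $\int h(S'(t))\,dt\ge\int h\,d\nu$. By \eqref{rep},
$v(\mathbf p)\le1+\bar B^*$. Equality is attained by $y=x$ and the law $\nu^*$
of $S(t)$ for uniform $t$.

Let $\lambda$ be a supergradient of $v$ at the interior point $\mathbf p$. Then
$(\nu^*,x)$ maximizes $\int h\,d\nu+\sum_i\int(Q_i-\lambda_i)y_i$ without the
mean constraints. Optimality in $y_i$ gives (a), because $\bar x_i>0$. After
maximizing over $y$, the objective is $\int\Lambda\,d\nu$ plus a constant. So
$S(t)$ maximizes $\Lambda$ for almost every $t$. Right-continuity of $S$ and
continuity of $\Lambda$ give (b).

For (c), we first show that $T_i\not\equiv0$. Otherwise $Q_i\le\lambda_i$ on
$(0,1)$, and (b) gives $S_i(t)H_i(S(t))=0$ for all $t$. Let
$\kappa=\sup\{t:S_i(t)>0\}$, so that $x_i\le\kappa$. By monotonicity, one buyer
$j\ne i$ has $S_j=1$ on $[0,\kappa)$, so that $x_j\ge\kappa$. The means are
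equal, so $x_i\equiv x_j\equiv p$. Then $m_i=1$ and $Q_i(1-)=0$, whence
$\lambda_i\le0$ by (a). But $Q_i(0+)=\prod_{l\ne i}G_l(p)>0$, a contradiction.

It follows that $T_i(0+)=\infty$. Since $\partial_i\Lambda=T_i-H_i$, every
maximizer has $s_i>0$, and $T_i(s_i)=H_i(s)$ if $s_i<1$. If $s_i=1$, the
first-order condition reads $0=T_i(1)\ge H_i(s)$, so equality holds again. \qed

\subsection{Proof of Lemma~\ref{finish}}\label{pfinish}

\emph{Step 1: a normal maximizer of $\bar B$ is a Pareto profile.} Let
$k=\inf\{t:h(S(t))>0\}\le p$. Then $S$ equals a constant $a$ on $[k,1)$. As
$T_i(a_i)>0=T_i(m_i)$, we have $0<a_i<m_i$. If $k=0$, we are done.

Let $k>0$. Some $j$ has $S_j=1$ on $[0,k)$. Thus $m_j=1$, and $G_j$ has the
Pareto form, with support $[\ell_j,1]$. Every buyer $l$ satisfies
$x_l(q)\le k+(1-k)\min\{1,a_l/q\}$. Equality of means gives $a_l\ge a_j$, with
equality only if $G_l=G_j$.

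We claim that $G_l>0$ on $(\ell_j,1]$ for every $l$. This is clear if $m_l<1$.
If $m_l=1$, then $qx_l(q)$ is concave and agrees with $qx_j(q)$ on $[0,a_j]$,
and the latter is affine on $[a_j,1]$. So $x_l(1)>\ell_j$ would give $l$ a
larger mean than $j$. This proves the claim.

Let $b=S(k-)$, and suppose $b_i<m_i$ for some $i$. Then $i\ne j$ and
$G_i\ne G_j$, so $a_i>a_j$ and $x_i(b_i)=k+(1-k)a_i/b_i>\ell_j$. On $[b_i,m_i]$
the function $x_i$ is continuous and strictly decreasing. By the claim, $Q_i$ is
strictly decreasing just to the right of $b_i$. However, Lemma~\ref{kkt} gives
$T_i(b_i)=H_i(b)=0$, and hence $Q_i=\lambda_i$ a.e.\ on $(b_i,m_i)$. This
contradiction shows that $S=m$ on $[0,k)$.

\emph{Step 2.} By Lemmas~\ref{exist} and \ref{normal}, a normal maximizer of
$\bar B$ exists. By Step~1 and \eqref{Bpar}, $\max B=\max\bar B$. Let $\G$ be
buyer-optimal. Then $\G$ and its normalization $\G'$ both maximize $\bar B$. So
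$\G'$ is a buyer-optimal Pareto profile. It has $m_j=1$ for some $j$, by Step~1
if $k>0$ and by Lemma~\ref{sold} if $k=0$.

\emph{Step 3: $\G=\G'$.} If $m_i=1$, then $x_i\le x_i'$ and the means agree, so
$G_i=G_i'$. Let $m_i<1$ and suppose $G_i\ne G_i'$. The function
$K(t)=\E(x_i'-t)^+-\E(x_i-t)^+$ is continuous and nonnegative. On $(0,m_i)$ we
have $x_i'>\ell_i$ and $x_i'\ge x_i$, the latter strictly on a set of positive
measure. On $(m_i,1)$ we have $x_i\le\ell_i$. Thus $K(\ell_i)>0$.

Since $\ell_i>\ell_j$, the support of $Y=\max_{l\ne i}x_l'$ contains $\ell_i$.
Therefore $\E\max\{x_i',Y\}-\E\max\{x_i,Y\}=\E K(Y)>0$. The other
mean-preserving spreads do not lower the expected maximum, and normalization
does not raise revenue. So $\bar B(\G')>\bar B(\G)$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{intensity}}\label{pintensity}

Suppose that $h:=h(b)\le1/e$, and put $\theta=(1-\epsilon)h$.

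\emph{Step 1: an identity.} Let $P_i(q)=(1-q)Q_i(q)$. This is the probability
that buyer $i$ at quantile $q$ outranks all $n$ members of an independent copy
of the market. The ranking has no ties almost surely. By exchangeability, the
$r$th moment of $\max_iP_i(q_i)$ is $1/(r+1)$, so this variable is uniform. For
$y\in(0,1)$, let $\hat q_i(y)$ be the length of the initial interval
$\{P_i>y\}$, and let $u_i(y)=-\log(1-\hat q_i(y))$. Each $u_i$ is nonincreasing,
and independence gives
\begin{equation}\label{border}
\sum_iu_i(y)=\log(1/y).
\end{equation}

\emph{Step 2: a bound for each $i\notin I$.} Put $\beta=b_i/(1-b_i)$ and
$y^*=\sup\{y:\hat q_i(y)>b_i\}$. By Lemma~\ref{kkt}(c), the definition of $I$,
and Fubini's theorem,
\[
(1+\beta)\theta\le\int_{b_i}^1\frac{P_i(q)\,dq}{q(1-q)}
=\int_0^{y^*}\log\frac{e^{u_i(y)}-1}{\beta}\,dy .
\]
Let $\bar u$ be the average of $u_i$ on $(0,y^*)$. Since $\log(e^u-1)$ is
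concave, Jensen's inequality gives $\bar u\ge U(\theta/y^*)$, where
$U(x)=\log(1+\beta e^{(1+\beta)x})$.

Put $u_0=U(0)=-\log(1-b_i)$ and $\chi=U/u_0$. Then $\chi(0)=1$ and
$\chi'=e^{u_0}(1-e^{-\chi u_0})/u_0$. The inequality $1-e^{-w}\ge we^{-w/2}$
shows that $\chi'\ge\chi$ when $\chi\le2$. The expression for $\chi'$ increases
with $\chi$, so $\chi'\ge\min\{\chi,2\}$ everywhere. Hence $\chi(x)\ge e^x$ for
$x\le\log2$, and $\chi(x)\ge2+2(x-\log2)$ afterwards. In particular,
$\chi(x)\ge\max\{1+x,\,0.6+2x\}$. Thus $u_0\le f(y^*)\bar u$, where
\[
f(y)=\min\Bigl\{\frac y{y+\theta},\ \frac y{0.6y+2\theta}\Bigr\}
\]
is increasing and concave, with $f(0)=0$. Both $f'$ and $u_i$ are nonincreasing,
so Chebyshev's integral inequality gives
\[
-\log(1-b_i)\le f(y^*)\bar u\le\int_0^1f'(y)u_i(y)\,dy .
\]

\emph{Step 3: summation.} The two branches of $f$ cross at $y=2.5\theta<1$.
Summing over $i\notin I$, using \eqref{border} and integrating by parts,
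\[
\log\frac1h-\epsilon\le\int_0^1\frac{f(y)}y\,dy
=\frac53\log1.75+\log\frac{1+\theta}{3.5\,\theta}
\le\log\frac{1+\theta}\theta-0.32 .
\]
So $0.319\le\log\bigl(h+\frac1{1-\epsilon}\bigr)\le\log1.369<0.315$, a
contradiction. \qed

\subsection{Proof of Lemma~\ref{small}}\label{psmall}

\emph{The case $c:=(n-1)p\le1/7$.} Suppose $\lambda_i<0$, so that $m_i=1$. Let
$a=S(1-)$. Buyer $j$ has signal $1$ with probability at least $a_j$, so
$a_j\le p$. For $y\in[c,1]$, Markov's inequality gives
\[
\Pr(x_j<y)\ge1-a_j-(p-a_j)/y\ge(1-a_j)(1-p/y).
\]
Also $x_i(a_i/y)\ge y$ by \eqref{rep}. Hence $Q_i(a_i/y)\ge H_i(a)(1-c/y)$, and
\[
H_i(a)=T_i(a_i)\ge H_i(a)\int_c^1\Bigl(1-\frac cy\Bigr)\frac{dy}y
=H_i(a)\Bigl(\log\frac1c-1+c\Bigr)>H_i(a).
\]
This is impossible. So all $\mu_i$ vanish, and $I$ is empty.

\emph{The case $(n-1)p>1/7$ and $n\ge4$.} We first show that
\begin{equation}\label{lower}
\bar B^*\ge(1-p)/30 .
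\end{equation}
Take $a_i=\alpha:=1/(14n)$ for all $i$. At $k=0$ and $m_i=e\alpha$, the mean is
$2\alpha<p$. Raise the common $m_i$, and then $k$ if $m_i$ reaches $1$, until
the mean is $p$. Then $k\le p$, and \eqref{Bpar} is at least
\[
\frac{1-p}e\bigl((1-\alpha)^n-(1-e\alpha)^n\bigr)
\ge\frac{1-p}e\cdot\frac{e-1}{14}\Bigl(1-\frac e{14}\Bigr)>\frac{1-p}{30}.
\]

Let $D(s)=\int_s^1(1-s/q)\,dq=\int_s^1\log(1/q)\,dq$. This function is convex
and strictly decreasing, with $D(s)\ge(1-s)^2/2$. By \eqref{rep},
$\int D(S_i(t))\,dt\le1-p$, with equality if $m_i=1$. Write $h_t=h(S(t))$.
Averaging over $i$ and applying the Jensen and AM--GM inequalities gives
\begin{equation}\label{avg}
\int_0^1D(1-h_t^{1/n})\,dt\le1-p,\qquad D(1-h_t^{1/n})\ge\sqrt{h_t}/2 .
\end{equation}
Next, $\Lambda^*\ge\Lambda(1,\dots,1)=0$ and $C_i\ge\mu_iD$. Together with
Lemma~\ref{kkt}(c), this shows that every maximizer $s$ satisfies
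\begin{equation}\label{budget}
\sum_i\mu_iD(s_i)\le h(s)\le1,\qquad\mu_i\log(1/s_i)\le1 .
\end{equation}

Put $c_0=240^{-2}$. Choose an absolute constant $\delta\le1/360$ such that
$0<\mu\le\delta$ and $s\le e^{-\epsilon c_0/\mu}$ imply $D(s)\ge1/2$ and
$-\log(1-s)\le\epsilon\mu/2$. Choose $n_0\ge4$ with
$1-(\delta^2/4)^{1/n_0}<e^{-1/\delta}$, and let $n\ge n_0$.

\emph{Step 1: $\mu_i\le\delta$ for all $i$.} Suppose $\mu_i>\delta$. By
\eqref{budget}, $D(S_i(t))\le\min\{h_t/\delta,\,D(e^{-1/\delta})\}$. If
$0<h_t<\delta^2/4$, the first term is less than $\sqrt{h_t}/2$. If
$h_t\ge\delta^2/4$, the second is less than $D(1-h_t^{1/n})$. So
$D(S_i(t))\le D(1-h_t^{1/n})$ for all $t$, strictly when $h_t>0$, and in
particular for $t>p$. By \eqref{avg}, $\int D(S_i)<1-p$. This contradicts
$m_i=1$.

\emph{Step 2: $h(b)\ge c_0$.} Suppose first that $\sum_i\mu_i\le1/60$. Then
$\Lambda^*\ge(1-p)/60>0$ by \eqref{Lstar} and \eqref{lower}. As
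$h_t\ge\Lambda^*$ for all $t$, \eqref{avg} gives $1-p\ge\sqrt{\Lambda^*}/2$.
Hence $h(b)\ge\Lambda^*\ge120^{-2}$.

Suppose instead that $\sum_i\mu_i>1/60$. At most three buyers have
$1-b_i<h(b)^{1/4}$, and all others have $D(b_i)\ge\sqrt{h(b)}/2$. By
\eqref{budget}, $h(b)\ge(1/60-3\delta)\sqrt{h(b)}/2$. Hence $h(b)\ge c_0$.

\emph{Step 3.} If $i\in I$, then $b_i\le e^{-\epsilon c_0/\mu_i}$. By the choice
of $\delta$ and \eqref{budget},
$-\sum_{i\in I}\log(1-b_i)\le\epsilon\sum_i\mu_iD(b_i)\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{large}}\label{plarge}

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may
change from line to line, and $n$ is large in terms of $p$. By
Theorem~\ref{shape} and its proof, the optimum is a Pareto profile that
maximizes $\bar B$, with $\sum_ia_i<1$ and $m_n=1$. Let $r$ be the number of
informed buyers. Then $a_i=\ua\le1/n$ for $i>r$. Put
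$\omega=\ua(1+\log(1/\ua))$. The mean constraints give $m_i\ge p$,
$a_i\le z_i\le a_i/p$, $0<p-k\le\omega$, and
\begin{equation}\label{atom}
k(1-m_i)=(1-k)\bigl(a_i(1+\tau_i)-\omega\bigr).
\end{equation}
In particular, $k\to p$, the common distribution of the buyers $i>r$ tends to
the point mass at $p$, and $1-m_i\le Ca_i(1+\log(1/a_i))$.

\emph{Step 1: first-order conditions.} Lemma~\ref{kkt}(c) reads
\begin{equation}\label{foc}
\int_{z_i}^1\Pi_i\frac{dy}y=H_i(a)+\lambda_i\tau_i .
\end{equation}
For $i\le r$, comparison with $\Phi_i=0$ gives
$0\le\lambda_i\le Cz_i\Pi_i(z_i)$. For $i>r$, the multipliers are equal by
\eqref{foc}. Since $k>0$, we have $\Lambda^*\le h(S(0))=0$. So \eqref{Lstar} and
\eqref{lower} give $\lambda_i\le-1/(30n)$ for $i>r$.

For $i<j$, put $R=\prod_{l\ne i,j}g_l$, which is nondecreasing and positive on
$(\ua,1]$. Multiply \eqref{foc} for $i$ by $1-a_i$, do the same for $j$, and
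subtract:
\begin{equation}\label{diff}
(a_i-a_j)\int_{z_i}^1R\,\frac{1-y}{y^2}\,dy
=(1-a_j)(1-m_i)\int_{z_j}^{z_i}R\,\frac{dy}y
+(1-a_i)\lambda_i\tau_i-(1-a_j)\lambda_j\tau_j .
\end{equation}
We will use $\int_z^1(1-y)y^{-2}dy\ge1/(4z)$ for $z\le1/4$. We also note that if
$(1-\alpha)(1-\beta)=(1-\alpha')(1-\beta')$, then
\begin{equation}\label{prod}
\Bigl(1-\frac\alpha y\Bigr)\Bigl(1-\frac\beta y\Bigr)
-\Bigl(1-\frac{\alpha'}y\Bigr)\Bigl(1-\frac{\beta'}y\Bigr)
=\frac{(\alpha-\beta')(\beta-\beta')}{1-\beta'}\cdot\frac{1-y}{y^2}.
\end{equation}

\emph{Step 2: merging buyers.} For $\alpha\in(0,p]$, let $m^*(\alpha)$ solve
$M(p,\alpha,m^*)=p$, and set $m^*(0)=1$. This function is continuous, decreasing
and at least $p$. For $a'\in[0,p]^n$, define
\[
W(a')=h(a')-\int_0^1\prod_ig_i^*\,dy,\qquad g_i^*(y)=1-\min\{m^*(a_i'),a_i'/y\}.
\]
Then $(1-p)W(a')$ is the surplus of a feasible structure with $k=p$, in which
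$a_i'=0$ means no disclosure. Let $\Gamma_n=\max W$. At our optimum,
$0\le m_i-m^*(a_i)\le\omega/p$, and $g_i$ differs from $g_i^*$ only on
$[0,a_i/p]$. Since $\sum_ia_i<1$,
\begin{equation}\label{near}
(1-p)\Gamma_n\le V_n\le(1-p)W(a)+C\omega .
\end{equation}

Choose $\eta\le\min\{p,1/8\}$ positive with $1-m^*(\eta)\le1/800$. Take any
vector $a$ in $[0,p]^n$ and a set $J$ with $0<\sigma:=\sum_{j\in J}a_j\le\eta$
and $\max_{j\in J}a_j\le3\sigma/4$. \emph{Merging} $J$ gives one member the
parameter $\alpha'=1-\prod_{j\in J}(1-a_j)\le\sigma$ and the others $0$. We
claim that it raises $W$ by at least
\begin{equation}\label{merge}
\sigma R_J(2\sigma)/400,\qquad\text{where }R_J=\prod_{l\notin J}g_l^* .
\end{equation}
Indeed, $h$ is unchanged. Split $J$ into two parts, each with sum at least
$\sigma/4$. The merged parameter of each part is at least
$1-e^{-\sigma/4}\ge\sigma/5$. Put $z'=\alpha'/m^*(\alpha')\le2\sigma$, and apply
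\eqref{prod} with $\beta'=0$ within each part and then across the parts. For
$y\ge z'$, the product $\prod_{j\in J}g_j^*$ falls by at least
$\sigma^2(1-y)/(25y^2)$. This gains at least $\sigma R_J(2\sigma)/200$ on
$[2\sigma,1]$. For $y<z'$, the product rises by at most $1/800$. This loses at
most $\sigma R_J(2\sigma)/400$, which proves the claim.

\emph{Step 3: early buyers are informed.} Put $\sigma_j=\sum_{l\ge j}a_l$ and
$\rho_j=\prod_{l\le j}(1-m_l)$, with $\rho_0=1$. Call $j$ \emph{early} if
$j\le n/2$ and $\rho_{j-1}\ge n^{-1/3}$. The early indices are $1,\dots,L$ for
some $L\ge1$.

Let $j$ be early. The right side of \eqref{foc} for $j$ is at most $C$, while
$\Pi_j(y)\ge\rho_{j-1}/2$ for $y\ge2\sigma_j/p\ge z_j$. Hence
\begin{equation}\label{tail}
\log(1/\sigma_j)\le C/\rho_{j-1}.
\end{equation}
As $\ua\le2\sigma_j/n$, it follows that $\omega\le C\sigma_jn^{-2/3}$. We claim
that
\begin{equation}\label{lump}
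a_j\ge\min\{\eta/4,\ 3\sigma_j/4\}.
\end{equation}
Suppose not. If $\sigma_j\le\eta$, take $J=\{j,\dots,n\}$. Otherwise take
$J=\{j,\dots,l\}$ with sum in $[3\eta/4,\eta]$. In both cases $J$ can be merged,
$\sigma\ge c\sigma_j$, and
$R_J(2\sigma)\ge\rho_{j-1}e^{-\sigma_j/\sigma}\ge cn^{-1/3}$. By \eqref{merge},
merging raises $W$ by at least $c\sigma_jn^{-1/3}$. This contradicts
\eqref{near} for large $n$.

By \eqref{lump}, $a_j\ge\eta\sigma_j/4\ge2\omega$. So \eqref{atom} gives
$1-m_j\ge ca_j$, and in particular $L\le r$. Combining this with \eqref{tail},
\begin{equation}\label{slow}
1/\rho_j\le\exp(C/\rho_{j-1})\qquad(j\le L).
\end{equation}
By induction, each fixed $j$ is early for large $n$, and $\liminf(1-m_j)>0$.

\emph{Step 4: counting early buyers.} Since $a_i\le1/i$, there is a constant
$j_0$ such that $a_i$ is as small as we need for $i\ge j_0$. If
$j_0\le i\le L$, then \eqref{lump} gives $a_{i+1}\le a_i/3$. Suppose also that
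$i+1\le r$, and use \eqref{diff} with $j=i+1$. Its left side is at least
$cR(z_i)$. Its right side is at most
$CR(z_i)\,a_i(1+\log(1/a_i))(1+\log(1/a_{i+1}))$. For $j_0$ large enough,
\begin{equation}\label{fast}
1/a_{i+1}\ge\exp(a_i^{-1/2})\qquad(j_0\le i\le L,\ i<r).
\end{equation}
Iterating $t\mapsto e^{Ct}$ from $1$, or $t\mapsto e^{\sqrt t}$ from a large
constant, takes $\log^*n+O(1)$ steps to reach a fixed positive power of
$n$.\footnote{For the first map with $C\ge2$, the variable $u=2Ct$ satisfies
$u_{i+1}\le e^{u_i}$. For the second, $u=\sqrt t/4$ satisfies
$u_{i+1}\ge e^{u_i}$ once $u_i\ge\log4$. The opposite bounds are immediate.}
We have $n^{-1/3}\le1-m_{L-1}\le C\sqrt{a_{L-1}}$, so \eqref{fast} gives
$L\le\log^*n+C$. Then $L+1\le n/2$, so $\rho_L<n^{-1/3}$, and \eqref{slow} gives
$L\ge\log^*n-C$.

\emph{Step 5: $r\le L+1$.} Suppose that $i=L+1$ and $j=L+2$ are both informed.
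From $(ca_L)^L\le\rho_L<n^{-1/3}$ and Step~4, we get $a_L\le(\log n)^{-4}$. By
\eqref{fast}, $a_i\le n^{-10}$, and hence $1-m_i\le n^{-9}$.

Apply \eqref{diff} to the pair $(j,n)$. The right side is at least $c/n$. On
$[z_j,z_i]$ we have $R\le g_i=1-m_i$, so the left side is at most
$n^{-9}+(a_j-\ua)/a_i$. Thus $a_i-\ua\ge a_j-\ua\ge ca_i/n$.

Now keep $k$ and $h(a)$ fixed, lower $a_j$ to $\ua$, and raise $a_i$ to some
$\alpha'\le2a_i$. Let $m'$ and $z'\le2a_i/p$ be buyer $i$'s new parameters, so
that $1-m'\le n^{-9}$. Let $R=\prod_{l\ne i,j}g_l$. By \eqref{prod}, the gain in
\eqref{Bpar} from $[z',1]$ is at least $cR(z')a_in^{-2}$. The loss from $[0,z']$
is at most $R(z')z'(1-m')\le CR(z')a_in^{-9}$. This contradicts optimality.

Hence $r\in\{L,L+1\}$. The numbers $a_{j_0},\dots,a_L$ are distinct, and there
are at most $r+1$ distinct distributions. This proves part (i).

\emph{Step 6: the surplus.} Adding a buyer with parameter $0$ leaves $W$
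unchanged, so $\Gamma_n$ increases to a limit $\Gamma(p)$. By \eqref{near},
$V_n\to(1-p)\Gamma(p)$. For any $a\in[0,p]^n$, put $\alpha=1-h(a)$. By
\eqref{prod}, $\prod_ig_i^*\ge(1-\alpha/y)^+$, so
$W(a)\le\alpha\log(1/\alpha)\le1/e$. If $p\ge1/e$, then $m^*\ge p$ gives
$W(1/e,0,\dots,0)\ge1/e-(1-p)$. Hence $\Gamma(p)\to1/e$ as $p\to1$.

Let $c^*$ attain $\gamma$, and set all $a_i=c^*/n$. Then
$W\to e^{-c^*}-\int_0^1e^{-c^*/y}dy=\gamma$. Merge a set whose sum $\sigma$
tends to $\min\{\eta,c^*\}/2$. Since $R_J(2\sigma)\ge e^{-c^*/\sigma}$,
\eqref{merge} shows that $W$ rises by a positive constant. So
$\Gamma(p)>\gamma$.

The unmerged profile also shows that $\liminf V_n^{\rm sym}\ge(1-p)\gamma$.
Conversely, by Theorem~2 of Chen and Yang, the symmetric optimum is a Pareto
profile with a common atom $\alpha$ at $1$. By \eqref{Bpar},
\[
V_n^{\rm sym}\le(1-k)\Bigl((1-\alpha)^n-\int_\alpha^1(1-\alpha/y)^n\,dy\Bigr).
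\]
The positive lower limit forces $n\alpha$ to stay bounded. Then \eqref{mean}
gives $k\ge p-o(1)$. Passing to subsequences along which $n\alpha$ converges, we
obtain $\limsup V_n^{\rm sym}\le(1-p)\gamma$. \qed

\subsection{Proof of Proposition~\ref{general}}\label{pgeneral}

By Lemmas~\ref{exist} and \ref{normal}, there is a normal buyer-optimal
structure. Let $Q_i$ now denote the winning probabilities in its auction. By
\eqref{rep},
\[
B=\int_0^1\sum_iS_i(t)\int_{S_i(t)}^{m_i}Q_i(q)\frac{dq}q\,dt,\qquad
p=\int_0^1\int_0^{m_i}\min\Bigl\{1,\frac{S_i(t)}q\Bigr\}dq\,dt .
\]
By Carath\'eodory's theorem, these $n+1$ averages over $t$ are reproduced by
$n+2$ points $t_l$ with weights $w_l$. Define
\[
x_i'(q)=\mathbf 1_{q\le m_i}\sum_lw_l\min\{1,S_i(t_l)/q\}.
\]
This structure is feasible, and $qx_i'(q)$ is concave on $[0,m_i]$. There its
virtual value is $\varphi_i'=\sum_lw_l\mathbf 1\{\varphi_i>t_l\}$. This is one
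nondecreasing function of the old virtual value, common to all buyers, with at
most $n+3$ values. The old winner therefore still has a highest nonnegative
virtual value. So the new surplus is at least
$\sum_i\int Q_i(x_i'-\varphi_i')=B$, which proves the first statement.

If $p<r_b$, the best symmetric structure is a Pareto profile with $k=0$ and all
$m_i<1$, by Theorem~2 of Chen and Yang. By Lemma~\ref{sold}, it is not
buyer-optimal. \qed

\end{document}
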